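# Tight Approximation Bounds for Project Scheduling with a Fixed Number of Resources and Spare Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In resource-constrained project scheduling, jobs with precedence constraints share renewable resources, and the makespan is to be minimized. The usual explanation of the problem's intractability, a reduction from graph coloring, needs an unbounded number of resources. Benchmark instances have only a few, and their difficulty depends on how scarce these are. We determine the approximability for any fixed number of resources as a function of scarcity, for ordinary precedence constraints and constant resource requirements. Suppose that each of the $n$ jobs leaves at least a fraction $\sigma\ge 0$ of every resource unused. Simple known algorithms then have a performance guarantee of $O(\min\{\log n,1/\sigma\})$. We prove that this is best possible up to a constant factor over the whole range of $\sigma$, unless NP has quasi-polynomial time algorithms. One resource and chains of jobs suffice. Under the same assumption, the same limit applies to efficiently computable lower bounds, and to algorithms that may exceed the capacity by a factor of $1+\sigma$. The proof rests on a hardness theorem for common supersequences that tolerates the deletion of a constant fraction of every word.

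## 1 Introduction

A project consists of jobs that must be processed without interruption and in accordance with precedence constraints. A job in process occupies given amounts of some renewable resources, and we ask for a schedule of minimal makespan. Möhring, Schulz, Stork, and Uetz (2003) compute lower bounds and schedules for this problem from a Lagrangian relaxation, which they solve by minimum cuts. They point out that the problem contains graph coloring, and that this limits the quality of both schedules and lower bounds. That argument needs many resources, whereas their test instances have one, four, or five. Their experiments single out another parameter, the *resource strength* of Kolisch and Sprecher (1996). It measures how far the capacity exceeds the largest requirement of a single job.

This raises the question of what efficient methods can achieve when the resources are few, and how the answer depends on their scarcity. We use a simple relative of the resource strength. An instance has *headroom* $\sigma$ if no job needs more than a fraction $1-\sigma$ of any resource. For a fixed number of resources, list scheduling comes within a factor $O(1/\sigma)$ of the optimum, and a divide-and-conquer algorithm comes within $O(\log n)$. Both analyses use only the two most elementary lower bounds, the critical path and the average resource load.

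We show that nothing substantially better is possible, unless NP has quasi-polynomial time algorithms. Under this assumption, the best performance guarantee for a fixed number of resources is

$$\Theta\big(\min\{\log n,\ 1/\sigma\}\big).$$

Thus list scheduling is optimal up to a constant factor whenever $\sigma\ge 1/\log n$, and a smaller headroom does not help at all. The hardness persists if the algorithm receives a fraction $\sigma$ of additional capacity that the optimal schedule may not use. It also shows that no efficiently solvable relaxation improves the worst case of the elementary lower bounds by more than a constant factor. The best published hardness factors that we know of are $(\log n)^\alpha$ for some $\alpha>0$ without headroom (Das and Sun 2025), and $2-\varepsilon$ for constant headroom.

Headroom is the main obstacle in the proof. Without it, a job that occupies the whole resource synchronizes all chains, and a schedule is essentially a common supersequence of certain words. With it, some chains can ignore the synchronization at any moment. In the relevant range of makespans, every word may then lose a constant fraction of its letters. We therefore need instances in which a violated constraint is visible throughout a word, although each word concerns only three out of very many variables.

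The paper has four parts, and earlier work is discussed at the beginning of each. Section 2 gives the upper bounds and states the main theorem. Section 3 constructs an encoding of tables by words, which is our main tool. Section 4 derives the hardness of supersequences with deletions, and Section 5 transfers it to project scheduling.

## 2 Project Scheduling with a Fixed Number of Resources

The worst-case analysis of scheduling with precedence and resource constraints goes back to Garey and Graham (1975). For one resource, Augustine, Banerjee, and Irani (2009) and Demirci, Hoffmann, and Kim (2018) obtain a guarantee of $O(\log n)$. Das and Sun (2025) obtain $O(d+\log n)$ for $d$ resources. They also prove the hardness factor $(\log n)^\alpha$ under the assumption used here, and NP-hardness of a factor $(\log p_{\max})^\alpha$, where $p_{\max}$ is the largest processing time. Their instances contain jobs that need the full capacity. The factor $2-\varepsilon$ for constant headroom is inherited from identical parallel machines (Svensson 2011; Jansen and Ohnesorge 2027).

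There are $n$ jobs with positive integral processing times $p_j$, and $d$ resources with capacities $R_1,\dots,R_d$. Job $j$ requires $r_{ji}\in\{0,\dots,R_i\}$ units of resource $i$ throughout its processing. The instance has headroom $\sigma\in[0,1)$ if $r_{ji}\le(1-\sigma)R_i$ for all $j$ and $i$. Let OPT be the minimal makespan, CP the length of a critical path, and

$$\mathrm{LB}:=\max\Big\{\mathrm{CP},\ \max_i \sum_j r_{ji}p_j/R_i\Big\}\le \mathrm{OPT}.$$

Logarithms are binary, and $1/0:=\infty$. Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$ on inputs of size $N$, and QP is the corresponding deterministic class.

### 2.1 Upper bounds

The next proposition collects known arguments, due to Graham (1966) and Augustine et al. (2009).

**Proposition 1.** *For an instance with headroom $\sigma$, one can compute in polynomial time a schedule of makespan at most $\min\{1+d/\sigma,\ 1+2d+\log n\}\cdot \mathrm{LB}$.*

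*Proof.* Let $\sigma>0$, and apply parallel list scheduling. Start from a job that finishes last, and repeatedly pass to a predecessor that finishes last. At any time before the makespan, a job of this chain is either in process or available but waiting. In the second case, more than $\sigma R_i$ units of some resource $i$ are busy. This happens for at most $d\cdot\mathrm{LB}/\sigma$ units of time, which gives the first bound.

For the second bound, let $e_j$ be the earliest start times, and let $\tau$ be a median of the numbers $e_j+1/2$. Split the jobs into those that finish before $\tau$, are in process at $\tau$, and start after $\tau$ in the earliest start schedule. Schedule the three groups consecutively, the first and third by recursion. The middle group has no internal precedence constraints. With sizes $s_j:=\max_i r_{ji}/R_i$, next-fit decreasing height schedules it in time at most $\max_j p_j+2\sum_j s_jp_j$ (Coffman, Garey, Johnson, and Tarjan 1980).

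There are at most $1+\log n$ levels of recursion. The subproblems on one level occupy disjoint intervals of the earliest start schedule, so their terms $\max_j p_j$ add up to at most CP. The other terms add up to at most $2d\cdot\mathrm{LB}$ over all levels. □

### 2.2 The main theorem

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $\sigma(n)\in[0,1)$ be rational and computable in time polynomial in $n$, and put $\mu(n):=\min\{\log n,1/\sigma(n)\}$. Consider instances with $n$ jobs, one resource, precedence constraints that form disjoint chains, and all numerical data at most $n$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm does any of the following for all sufficiently large $n$.*

(i) *Given an instance with headroom $\sigma(n)$, compute a feasible schedule of makespan at most $\gamma\mu(n)\cdot\mathrm{OPT}$.*

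(ii) *Given an instance with headroom $\sigma(n)$, compute a number $B$ with $B\le\mathrm{OPT}\le\gamma\mu(n)B$.*

(iii) *Given any instance, with capacity $R$, compute a schedule of makespan at most $\gamma\mu(n)\cdot\mathrm{OPT}$ that is feasible for capacity $(1+\sigma(n))R$.*

Together with Proposition 1, this determines the approximability.

**Corollary 1.** *Fix $d\ge1$, and let $\sigma(n)$ be as in Theorem 1. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the best polynomial time performance guarantee for instances with $d$ resources and headroom $\sigma(n)$ is $\Theta(\min\{\log n,1/\sigma(n)\})$.*

The proof of Theorem 1 occupies the next three sections.

## 3 Encoding Tables by Words

We want one word for each statement "the table entry at address $j$ equals $a$". The true statements about any one table should have a short common supersequence, no matter how large the table is. Many conflicting statements should require a long one.

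The construction borrows four ideas. We merge addresses in pairs and hash the result, as in the trees of Merkle (1988). We mask values as in the secret sharing scheme of Shamir (1979). Nested shifts of words appear in the edit distance lower bounds of Andoni, Krauthgamer, and Onak (2010). Finally, sequences of very different frequencies are used by Feige and Scheideler (2002) and Mastrolilli and Svensson (2011) for shop scheduling, and by Bukh, Guruswami, and Håstad (2017) for deletion codes.

A word $w$ *contains* $z$ if $z$ is a subsequence of $w$. A *factor* is a contiguous subsequence. We write $[k]:=\{1,\dots,k\}$.

**Theorem 2.** *Given integers $k\ge2$, $D\ge6$, and $Q\ge k$, one can construct in time $2^{\mathrm{poly}(k,D,Q)}$ words $Z(j,a)$ over $[k]$ of a common length $\ell\ge100$, one for each of $2^D$ addresses $j$ and each value $a\in\{0,\dots,Q-1\}$, such that the following holds.*

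(a) *For every map $F$ from addresses to values, some word $W(F)$ of length at most $80\ell$ contains $Z(j,F(j))$ for all $j$.*

(b) *For every address $j$, a word that contains $Z(j,a)$ for $k$ different values $a$ has length at least $k\ell/20$.*

It is essential that the constants 80 and 20 do not depend on $D$. We prove the theorem with Lemmas 1 to 3 below.

### 3.1 Symbols and substitutions

A *symbol* is a triple $(\pi,j,a)$ of a stamp, an address, and a value. A *column* is a set of symbols with a common stamp and exactly one value for each address. A sequence of columns *covers* a word of symbols if the symbols can be picked, in order, from different columns of the sequence.

A *substitution* $\theta$ maps each symbol to a word of new symbols, of a common length $|\theta|$. It has *stretch* $s$ if, for every column, some sequence of at most $s|\theta|$ new columns covers $\theta(x)$ for all symbols $x$ of that column. This notion will give (a). For (b), we follow the intervals of a supersequence in which the symbols are embedded.

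**Definition 1.** *An* item *is a symbol together with a nonempty finite interval of integers. A finite collection of items is* separated *if*

(S1) *every integer lies in the intervals of at most $k$ items,*

(S2) *items with equal stamps have equal addresses, and*

(S3) *two items whose intervals intersect have different symbols.*

A *refinement* under $\theta$ replaces each item $(x,I)$ by $|\theta|$ items. These carry the symbols of $\theta(x)$, and their intervals are disjoint subintervals of $I$ in the same order. Refinement preserves (S1). We say that $\theta$ has *loss* $\eta$ if every refinement of a separated collection can be made separated by deleting at most a fraction $\eta$ of its items.

**Observation 1.** *Among $m$ intervals that satisfy* (S1), *at most $(k-1)m$ pairs intersect.*

Indeed, if the intervals are sorted by left endpoints, an interval meets an earlier one only if the earlier one contains its left endpoint.

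For the rest of this section, let $P$ be the smallest prime with $P\ge\max\{Q,4k^2D^2\}$.

### 3.2 Halving the number of addresses

Let $7\le h\le D$, and let $q=q_h$ be the smallest power of two with $q\ge h^2$. Then $2q$ divides $2^h$, and $2k^2q\le P$. Our first substitution starts from $2^h$ addresses and values in $\mathbb F_P$. It produces $2^{h-1}$ addresses and values in $\mathbb F_P^{2k}$.

*Addresses.* Write the old addresses as $(g,b,\alpha)$, where $g$ is one of $2^h/(2q)$ groups, $b\in\{0,1\}$, and $\alpha\in\mathbb Z_q$. In *round* $y\in[q]$, this address is sent to the new address $(g,\alpha+by)$. Exactly one other old address, its *partner* in round $y$, is sent to the same place. The partners of an address in the $q$ rounds are all different.

*Values.* Let $E(a):=(1,a,\dots,a^{k-1})\in\mathbb F_P^k$. A *mask* $t$ consists of one vector $t_{b,\alpha}\in\mathbb Z^k$ for each pair $(b,\alpha)$, so it has $\Delta:=2qk$ coordinates. For a symbol $x=(\pi,(g,b,\alpha),a)$ define, modulo $P$,

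$$v(t,y):=\begin{cases}\big(E(a)+y\,t_{0,\alpha},\ \ y\,t_{1,\alpha-y}\big)&\text{if } b=0,\\[2pt] \big(y\,t_{0,\alpha+y},\ \ E(a)+y\,t_{1,\alpha}\big)&\text{if } b=1.\end{cases}\tag{1}$$

*Words.* The *cycle* of $x$ for mask $t$ consists of the $q$ symbols

$$\big((\pi,y),\ (g,\alpha+by),\ v(t,y)\big),\qquad y=1,\dots,q.$$

The *run* for $t$ consists of $2kq$ copies of this cycle. With $H:=P\Delta q$, the word $\theta_h(x)$ is the concatenation of the runs for all $t\in\{0,\dots,H-1\}^\Delta$, in lexicographic order.

The word $\theta_h(x)$ does not depend on the values of the partners. These will be absorbed by shifting the word.

**Lemma 1.** *The substitution $\theta_h$ has stretch $e^{1/q}$ and loss $2/q$.*

*Proof.* We begin with the stretch. Consider a column with stamp $\pi$ and values $F(g,b,\alpha)$. For a mask $t$ and a round $y$, form the column with stamp $(\pi,y)$ whose value at $(g,\beta)$ is

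$$\big(E(F(g,0,\beta))+y\,t_{0,\beta},\ \ E(F(g,1,\beta-y))+y\,t_{1,\beta-y}\big).\tag{2}$$

Arrange these columns in cycles and runs as above, but for all $t\in\{0,\dots,H+P-1\}^\Delta$. Their number is $(1+P/H)^\Delta|\theta_h|\le e^{1/q}|\theta_h|$.

Let $x$ be the symbol of the given column with address $(g,b,\alpha)$. We define a shift $\delta\in\{0,\dots,P-1\}^\Delta$. If $(g,1-b,\alpha')$ is the partner in round $y$, let

$$\delta_{1-b,\alpha'}\equiv-y^{-1}E(F(g,1-b,\alpha'))\pmod P,$$

and let all other coordinates be zero. This is well defined because each partner occurs in only one round and $q<P$. For the mask $t+\delta$, the value (2) at $(g,\alpha+by)$ equals $v(t,y)$ in every round $y$. Since $t\mapsto t+\delta$ preserves the lexicographic order, the columns cover $\theta_h(x)$.

We turn to the loss. Take a refinement of a separated collection. It satisfies (S2), because the new address is determined by the old address and the round. We obtain (S3) by two deletions.

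The *span* of a cycle or run is the smallest interval that contains the intervals of its items. Cut the integers immediately before and after the span of each run, and call the resulting intervals *cells*. By (S1), a cut splits the spans of at most $k$ cycles. Delete all split cycles. There are at most two cuts and exactly $2kq$ cycles per run, so this removes at most a fraction $1/q$ of the items.

Now fix a cell and an old stamp $\pi$. Consider the runs with old stamp $\pi$ that have a remaining cycle in this cell. Their spans contain the whole cell. Hence they come from different old items with intersecting intervals. It follows that there are $r\le k$ such runs, that they have the same old address $(g,b,\alpha)$, and that their old values $a_1,\dots,a_r$ are distinct. Number them so that their numbers of cycles in the cell satisfy $n_1\ge\dots\ge n_r$. Let $u_i$ be the component $t_{b,\alpha}$ of the mask of run $i$, reduced modulo $P$. Call a pair $(i,y)$ *redundant* if

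$$E(a_i)+y\,u_i=E(a_{i'})+y\,u_{i'}\quad\text{for some } i'<i,$$

and let $d_i$ be the number of rounds $y$ for which $(i,y)$ is redundant. We claim that

$$d_1+\dots+d_s\le s\qquad\text{for } s=1,\dots,r.\tag{3}$$

To see this, take the $s\times s$ matrix whose row $i$ consists of the first $s$ coordinates of $E(a_i)+Xu_i$, where $X$ is an indeterminate. Its determinant has degree at most $s$. It is not the zero polynomial, since at $X=0$ it is a Vandermonde determinant with distinct nodes. Fix $y$. From each row $i$ with $(i,y)$ redundant, subtract the row $i'$ with the smallest index that witnesses the redundancy. The resulting row is divisible by $X-y$. Thus the multiplicity of $y$ as a root is at least the number of redundant pairs $(i,y)$ with $i\le s$. Summing over $y$ proves (3).

For every redundant pair $(i,y)$, delete the item of round $y$ from the $n_i$ cycles of run $i$ in the cell. With $n_{r+1}:=0$, the number of deleted items is

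$$\sum_{i=1}^r n_id_i=\sum_{s=1}^r(n_s-n_{s+1})(d_1+\dots+d_s)\le\sum_{s=1}^r(n_s-n_{s+1})\,s=\sum_{i=1}^r n_i .$$

This is at most a fraction $1/q$ of the $q\sum_i n_i$ items under consideration. We do the same for all cells and old stamps.

Two remaining items with intersecting intervals lie in the same cell and belong to different runs. If they have the same stamp $(\pi,y)$, then their components $E(a_i)+yu_i$ differ, because neither pair was redundant. These components occupy the same place in (1), so the values differ. This proves (S3). □

The second substitution restores the size of the values. Read $v\in\mathbb F_P^{2k}$ as a polynomial of degree less than $2k$. Let $\theta'(\pi,j,v)$ be the word of the $P$ symbols $((\pi,s),j,v(s))$, $s=0,\dots,P-1$.

**Lemma 2.** *The substitution $\theta'$ has stretch $1$ and loss $2k^2/P\le1/q$.*

*Proof.* A column turns into $P$ columns, one for each $s$. A refinement of a separated collection of $m$ items clearly satisfies (S2). Two new items that violate (S3) come from intersecting old items with the same stamp and address, and hence with different polynomials. These agree at fewer than $2k$ points. By Observation 1, there are at most $2k^2m$ violating pairs among the $Pm$ new items. Delete one item from each pair. □

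### 3.3 From symbols to letters

Start with symbols whose stamp is empty, and apply $\theta_h$ followed by $\theta'$ for $h=D,D-1,\dots,7$. We call the resulting symbols *final*. A final symbol has one of 64 addresses, and its stamp consists of $2(D-6)$ elements of $\mathbb F_P$. We may therefore identify the final symbols with distinct polynomials $x$ over $\mathbb F_P$ of degree less than $2D$.

Let $\lambda:=k^{P^2}$. For $0\le i<P^2$, let $U_i$ be the word of length $\lambda$ that cycles through the letters $1,\dots,k$, writing each letter $k^i$ times in a row. For a final symbol $x$, let $Y(x)$ be the concatenation of the words $U_{sP+x(s)}$, $s=0,\dots,P-1$.

**Lemma 3.** *Let $w$ be a word, and consider a separated collection of $m$ items with final symbols. Suppose that, for each item $(x,I)$, the factor of $w$ at the positions $I$ contains $Y(x)$. Then $|w|\ge mP\lambda/10$.*

*Proof.* For $i<i'$, a common subsequence of $U_i$ and $U_{i'}$ has length at most $2\lambda/k$. Indeed, $U_{i'}$ consists of $\lambda/k^{i'}$ blocks of equal letters, and these are matched into disjoint factors of $U_i$. A factor of length $b$ of $U_i$ contains any one letter at most $b/k+k^i$ times. The total is at most $\lambda/k+k^i\lambda/k^{i'}\le2\lambda/k$.

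Fix an embedding for each item, and split it into $P$ *pieces*, one for each word $U_i$ in $Y(x)$. The spans of the pieces satisfy (S1). Two intersecting items have different polynomials, so they have fewer than $2D$ words $U_i$ in common. By Observation 1, we can delete at most $2Dkm\le Pm/2$ pieces so that pieces with intersecting spans are different words. Let $m'\ge Pm/2$ pieces remain, and let $c_z$ be the number of those that use position $z$ of $w$. The positions used by both of two pieces spell a common subsequence. Hence

$$\sum_z c_z=m'\lambda,\qquad \sum_z c_z(c_z-1)\le2(k-1)m'\cdot\frac{2\lambda}{k}\le4m'\lambda .$$

The Cauchy–Schwarz inequality gives $(m'\lambda)^2\le|w|\cdot5m'\lambda$, and the claim follows. □

*Proof of Theorem 2.* To obtain $Z(j,a)$, apply all substitutions to the symbol with empty stamp, address $j$, and value $a$. Then replace each final symbol $x$ by $Y(x)$. If $\ell_0$ is the product of the lengths of the substitutions, then $\ell=\ell_0P\lambda=2^{\mathrm{poly}(k,D,Q)}$. Note that $\sum_{h\ge7}1/q_h\le\sum_{h\ge7}h^{-2}\le1/6$.

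For (a), view $F$ as a single column. By Lemmas 1 and 2, a sequence of at most $e^{1/6}\ell_0$ columns of final symbols covers the images of all its symbols. Replace each of these columns by the concatenation of its 64 words $Y(x)$. The length of the result is at most $64e^{1/6}\ell\le80\ell$.

For (b), fix embeddings of the $k$ words into a word $w$. At every stage of the construction, give each occurrence of a symbol the span of the letters derived from it. Each stage is then a refinement of the previous one, and the $k$ initial items are separated. The losses add up to at most $\sum_h3/q_h\le1/2$. We thus obtain a separated collection of at least $k\ell_0/2$ items with final symbols, and Lemma 3 gives $|w|\ge k\ell/20$. □

## 4 Common Supersequences with Deletions

Words of length $L$ over $K$ letters always have a common supersequence of length $KL$. Jiang and Li (1995) and Bhatia, Khuller, and Naor (2000) prove hardness results for the shortest common supersequence and related problems, and they amplify the gaps by product constructions. We need a gap that is linear in $K$, that holds for $K$ as large as the logarithm of the instance size, and that survives deletions.

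Call a word $x$ a *$\kappa$-copy* of $z$ if it contains a subsequence of $z$ of length at least $(1-\kappa)|z|$. Let $\mathrm{occ}_\kappa(z,w)$ be the largest number of disjoint factors of $w$ that are $\kappa$-copies of $z$.

**Definition 2.** *Let $\mathcal Z$ be a nonempty multiset of words of length $L$ over an alphabet of size $K$, and let $C>1$. We call $\mathcal Z$* $C$-compatible *if it has a common supersequence of length at most $CL$. We call it* $C$-dispersed *if every word $w$ satisfies*

$$\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathrm{occ}_{1/C}(z,w)\le\frac{C|w|}{KL}.$$

**Theorem 3.** *There are absolute integer constants $c\ge1$ and $C>1$ with the following property. Let a 3-CNF formula of sufficiently large size $N$ be given, let $M:=\lceil\log N\rceil$, and let $2\le k\le M$. In time quasi-polynomial in $N$, one can construct $m$ words of a common length $L$ over $K=k^c$ letters, where $mL\le2^{M^c}$. They are $C$-compatible if the formula is satisfiable, and $C$-dispersed otherwise.*

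The proof uses Lemmas 4 to 6.

### 4.1 Linear tests

We use the following consequence of the PCP theorem (Arora, Lund, Motwani, Sudan, and Szegedy 1998) and the parallel repetition theorem (Raz 1998). Given a formula of size $N$ and $0<\delta\le1/2$, one can construct in time $N^{O(\log(1/\delta))}$ a bipartite multigraph with sides $\mathcal U$ and $\mathcal V$, label sets $\Sigma_{\mathcal U}$ and $\Sigma_{\mathcal V}$ of size $(1/\delta)^{O(1)}$, and a map $\varphi:\Sigma_{\mathcal U}\to\Sigma_{\mathcal V}$ for each edge. A labeling satisfies an edge $uv$ if the map of the edge sends the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\delta$ of them.

The next lemma is the linear test of Håstad (2001), with noise in $\{0,1\}$. We repeat his argument because we need this variant and its dependence on $Q$.

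**Lemma 4.** *Given a formula of size $N$ and a prime $Q\ge3$, one can construct in time $2^{\mathrm{poly}(Q,\log N)}$ a set $\mathcal X$ of variables and a multiset of tests $(j_1,j_2,j_3,b)\in\mathcal X^3\times\mathbb Z_Q$ with the following properties.*

(a) *If the formula is satisfiable, some $x:\mathcal X\to\mathbb Z_Q$ has $x(j_1)+x(j_2)+x(j_3)+b\in\{0,1\}$ for every test.*

(b) *Otherwise, for all $x_1,x_2,x_3:\mathcal X\to\mathbb Z_Q$ and $h\in\mathbb Z_Q$, at most a fraction $2/Q$ of the tests satisfy $x_1(j_1)+x_2(j_2)+x_3(j_3)+b=h$.*

*Proof.* Take the graph above with $\delta:=1/(5Q^5)$. Fix a label $o$ in each label set. For a $\mathbb Z_Q$-valued function $f$ on a label set, put $\bar f:=f-f(o)$. The variables are the pairs $(v,\bar f)$ of a vertex and such a function on its label set.

There is one test for each edge $uv$, with map $\varphi$, and each choice of $f\in\mathbb Z_Q^{\Sigma_{\mathcal V}}$, $g\in\mathbb Z_Q^{\Sigma_{\mathcal U}}$, and $\xi\in\{0,1\}^{\Sigma_{\mathcal U}}$. With $g':=\xi-g-f\circ\varphi$, the test is

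$$\big((v,\bar f),\ (u,\bar g),\ (u,\bar g'),\ f(o)+g(o)+g'(o)\big).$$

Given a labeling that satisfies all edges, evaluate each function at the label of its vertex. The sum in (a) is then the value of $\xi$ at the label of $u$. This proves (a).

Suppose that $x_1,x_2,x_3,h$ violate the bound in (b), and let $\omega:=e^{2\pi \mathrm i/Q}$. Expand the indicator of the equation in characters. We find an $s\ne0$ such that the mean of $\omega^{s(x_1(j_1)+x_2(j_2)+x_3(j_3)+b)}$ over the tests has modulus greater than $1/Q$.

Put $A_v(f):=\omega^{s(x_1(v,\bar f)+f(o))}$, and define $B_u$ and $B'_u$ in the same way from $x_2$ and $x_3$. Adding a constant $t$ to the argument multiplies these functions by $\omega^{st}$. Hence their Fourier coefficients vanish except at vectors with coordinate sum $s$, and such vectors are nonzero. Write $\varphi_*\beta$ for the vector obtained by summing $\beta$ over the fibers of $\varphi$. For a fixed edge, the mean above equals

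$$\sum_\beta\hat A_v(\varphi_*\beta)\,\hat B_u(\beta)\,\hat B'_u(\beta)\prod_{a\in\Sigma_{\mathcal U}}\frac{1+\omega^{\beta_a}}2 .$$

A factor with $\beta_a\neq0$ has modulus at most $\cos(\pi/Q)\le e^{-1/Q^2}$. By Cauchy–Schwarz and Parseval, the vectors $\beta$ with more than $Q^3$ nonzero entries therefore contribute at most $e^{-Q}\le1/(2Q)$. Applying Cauchy–Schwarz to the other terms yields

$$\mathbb E_{uv}\sum_{|\operatorname{supp}\beta|\le Q^3}|\hat A_v(\varphi_*\beta)|^2\,|\hat B_u(\beta)|^2\ \ge\ \frac1{4Q^2}.$$

Let each $v$ draw a vector $\alpha$ with probability $|\hat A_v(\alpha)|^2$, and each $u$ a vector $\beta$ with probability $|\hat B_u(\beta)|^2$. Each vertex then takes a uniformly random label from the support of its vector. If $\alpha=\varphi_*\beta$, every label in the support of $\alpha$ has a preimage in the support of $\beta$. So the expected fraction of satisfied edges is at least $1/(4Q^5)>\delta$, and the formula is satisfiable. □

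### 4.2 From tests to words

**Lemma 5.** *Given a formula of size $N$ and $k\ge2$, one can construct in time $2^{\mathrm{poly}(k,\log N)}$ a multiset of words of equal length over $[k]$ that is $1000$-compatible if the formula is satisfiable, and $1000$-dispersed otherwise.*

*Proof.* Apply Lemma 4 with a prime $Q$ between $2k^5$ and $4k^5$. Then apply Theorem 2 with the smallest $D\ge6$ that provides an address for each pair in $\mathcal X\times\{1,2,3\}$ and one further address $*$. This $D$ is polynomial in $k$ and $\log N$. Values are read modulo $Q$.

For a test $(j_1,j_2,j_3,b)$ and $t\in\{0,\dots,Q-1\}^3$, define the *frame*

$$Z((j_1,1),t_1)\ \ Z((j_2,2),t_2)\ \ Z((j_3,3),t_3)\ \ Z(*,\,t_1+t_2+t_3+b).$$

The word of the test is the concatenation of its frames in lexicographic order of $t$. Its length is $L=4Q^3\ell$.

Suppose that the formula is satisfiable, and let $x$ be as in Lemma 4(a), with values in $\{0,\dots,Q-1\}$. For $\tau\in\{-Q+1,\dots,Q-1\}^3$ and $\epsilon\in\{0,1\}$, define a table by

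$$F_\tau^\epsilon(j,i):=x(j)+\tau_i,\qquad F_\tau^\epsilon(*):=\tau_1+\tau_2+\tau_3+\epsilon,$$

with value zero at unused addresses. For each $\tau$ in lexicographic order, write four copies of $W(F^0_\tau)$ and then one of $W(F^1_\tau)$. Frame $t$ of a test is contained in the part written for $\tau=t-(x(j_1),x(j_2),x(j_3))$. Its last word uses the fourth or the fifth of these five words. We obtain a common supersequence of length at most $8Q^3\cdot5\cdot80\ell=800L$.

Now suppose that the formula is unsatisfiable, and let $w$ be any word. A *hit* for a test is a factor of $w$ that is a $(1/200)$-copy of one of its frames. Cut $w$ into *windows* of length $\lfloor k\ell/50\rfloor\ge k\ell/100$, the last one possibly shorter.

Fix a window. The *list* of an address $j$ consists of the values $a$ for which the window is a $(1/50)$-copy of $Z(j,a)$. Every list has fewer than $k$ entries. Otherwise we could insert the missing letters of $k$ such words into the window. This would give a common supersequence of length at most $k\ell/25$, contrary to Theorem 2(b).

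Pad all lists to $k$ entries. For $(i_1,\dots,i_4)\in[k]^4$, let $x_r(j)$ be entry $i_r$ of the list of $(j,r)$, and let $h$ be entry $i_4$ of the list of $*$. A hit misses at most $\ell/50$ letters of its frame. Hence a test with a hit inside the window satisfies the equation of Lemma 4(b) for one of these $k^4$ choices. The fraction of such tests is at most $2k^4/Q\le1/k$.

A hit has length at least $3\ell$, and at most one of any disjoint hits crosses a given boundary between windows. Averaged over the tests, the largest number of disjoint hits is therefore at most

$$\frac{100|w|}{k\ell}+\frac1k\cdot\frac{|w|}{3\ell}\le\frac{101|w|}{k\ell}.$$

By Markov's inequality, a $(1/400)$-copy of the word of a test includes at least $Q^3/2$ disjoint hits. So the average of $\mathrm{occ}_{1/400}$ is at most $202|w|/(k\ell Q^3)=808|w|/(kL)$. Since $\mathrm{occ}_{1/1000}\le\mathrm{occ}_{1/400}$, the claim follows. □

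### 4.3 Enlarging the alphabet

The words of Lemma 5 are too long in relation to their alphabet. A product corrects this, because it multiplies the alphabet sizes but only adds the logarithms of the lengths. For words $z$ and $z'=z'_1\cdots z'_{L'}$, let $z\otimes z'$ arise from $z$ by replacing each letter $a$ with the *block* $(a,z'_1)\cdots(a,z'_{L'})$. Let $\mathcal Z\otimes\mathcal Z'$ be the multiset of all such products.

**Lemma 6.** *If $\mathcal Z$ is $C$-compatible and $\mathcal Z'$ is $C'$-compatible, then $\mathcal Z\otimes\mathcal Z'$ is $CC'$-compatible. The same holds with "dispersed" in place of "compatible".*

*Proof.* The product of two common supersequences proves the first claim. For the second, let $K,K'$ be the alphabet sizes and $L,L'$ the lengths. Let $w$ be a word of pairs, and let $w^a$ consist of the second components of those letters whose first component is $a$.

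Fix $z'\in\mathcal Z'$. A finite family of intervals can be pierced by as many points as its largest disjoint subfamily has members. Hence, for each $a$, we can mark $\mathrm{occ}_{1/C'}(z',w^a)$ positions of $w^a$ so that every factor of $w^a$ that is a $(1/C')$-copy of $z'$ has a mark. Regard the marks as positions of $w$, and let $w[z']$ be the word of their first components. Since $\mathcal Z'$ is dispersed, the average of $|w[z']|$ over $z'$ is at most $C'|w|/(K'L')$.

Consider a factor of $w$ that is a $1/(CC')$-copy of $z\otimes z'$, and fix the corresponding embedding. At most $L/C$ blocks lose more than $L'/C'$ letters. The span of every other block, say for the letter $a$, contains a mark with first component $a$. These spans are disjoint and in order. Thus the marks in the factor spell a $(1/C)$-copy of $z$, and

$$\mathrm{occ}_{1/(CC')}(z\otimes z',w)\le\mathrm{occ}_{1/C}(z,w[z']).$$

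Averaging first over $z$ and then over $z'$ gives the bound $CC'|w|/(KK'LL')$. □

*Proof of Theorem 3.* Choose $c$ such that the words of Lemma 5 have total length at most $2^{M^{c-1}}$ for all $k\le M$ and large $N$. Take the $c$-fold product of this multiset. It has $k^c$ letters, and its total length is at most $2^{cM^{c-1}}\le2^{M^c}$ once $M\ge c$. Lemma 6 gives the claim with $C:=1000^c$. □

## 5 From Supersequences to Schedules

Augustine et al. (2009) use chains in which narrow jobs alternate with very short jobs of full width to show that the elementary lower bounds can be off by a logarithmic factor. Das and Sun (2025) represent letters by such chains, and so reduce the shortest common supersequence problem to scheduling without headroom. We use their representation with a larger capacity. What we add is the analysis of the jobs that run in the headroom.

### 5.1 The transformation

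Let $m$ words of length $L$ over $[K]$ be given, where $K\ge2$, and put $U:=m2^K$.

*Resource.* There is one resource, of capacity $R:=Km$.

*Segments.* The *segment* for letter $i$ is a chain of $2^i$ *light* jobs, each followed by a *heavy* job. A light job has processing time $U/2^i$ and requirement $K-1$. A heavy job has processing time 1 and requirement $(K-1)m$.

*Chains.* For each word, the segments of its letters are concatenated into one chain.

The instance has headroom $1/K$ and at most $2^{K+1}mL$ jobs.

**Lemma 7.** *If the words are $C$-compatible, there is a schedule of makespan at most $2CLU$ that never uses more than $(K-1)m$ units of the resource.*

*Proof.* Embed the words in a common supersequence of length at most $CL$, and go through its positions. At a position with letter $i$, process the segments embedded there in $2^i$ steps. In each step, the next light jobs run in parallel, and then the at most $m$ heavy jobs run one after another. This takes time at most $2^i(U/2^i+m)\le2U$ per position. □

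**Lemma 8.** *If the words are $C$-dispersed, every schedule that is feasible for capacity $Km$ has makespan greater than $KLU/(16C)$.*

*Proof.* Consider a feasible schedule of makespan $T$. Call the start times of the heavy jobs *cuts*. They divide $[0,T]$ into *gaps*. A light job is *crossing* if a cut lies in the interior of its processing interval.

Beside a heavy job there is room for at most $m/(K-1)\le2m/K$ light jobs, so at most that many cross any one cut. A crossing job is covered by the gaps adjacent to the cuts it crosses, and each gap is adjacent to at most two cuts. Hence the crossing jobs have total processing time at most $4mT/K$. Call a segment *bad* if more than half of its light jobs are crossing, and *good* otherwise. The light jobs of a segment have total length $U$, so

$$\text{the number of bad segments is at most } \frac{8mT}{KU}.\tag{4}$$

We now read a word $w$ off the schedule. For each $i\in[K]$, number the gaps of length at least $U/2^i$ chronologically, starting from 1. Write the letter $i$ at those whose number is a multiple of $2^{i-1}$. Order all written letters by their gaps, breaking ties arbitrarily. Then

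$$|w|\le\sum_{\text{gaps }G}\ \sum_{i:\ 2^{-i}\le|G|/U}2^{1-i}\le\sum_G\frac{4|G|}U=\frac{4T}U.\tag{5}$$

Two non-crossing light jobs of one chain lie in different gaps, because a heavy job starts between them. A good segment for letter $i$ therefore uses at least $2^{i-1}$ different gaps of length at least $U/2^i$ for its non-crossing light jobs. The letter $i$ is written somewhere in the range from the first to the last of these gaps. For the good segments of one chain, these ranges are disjoint and in order. Thus $w$ contains every given word once the letters of its bad segments are deleted.

Suppose that $T\le KLU/(16C)$. By (4), there are at most $mL/(2C)$ bad segments, so at least half of the chains have at most $L/C$ of them. The average of $\mathrm{occ}_{1/C}(z,w)$ is then at least $1/2$. By (5) and Definition 2, it is at most $4CT/(KLU)\le1/4$. This is a contradiction. □

### 5.2 Proof of Theorem 1

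Take $c$ and $C$ from Theorem 3, and let $\gamma:=1/(96\cdot2^cC^2)$. Suppose that a quasi-polynomial time algorithm as in (i), (ii), or (iii) exists. None of the three tasks is possible with a factor below 1, as instances with zero requirements show. So $\gamma\mu(n)\ge1$ for all large $n$.

Given a formula of large size $N$, let $M:=\lceil\log N\rceil$ and $n:=2^{3M^c}$. Let $k$ be the largest integer with $1\le k\le M$ and $k^c\le1/\sigma(n)$, and put $K:=k^c$. If $k=M$, then $K=(\log n)/3$. Otherwise $(2k)^c>1/\sigma(n)$. In both cases $\mu(n)\le3\cdot2^cK$, and therefore

$$1\le\gamma\mu(n)\le\frac K{32C^2}.$$

In particular, $k\ge2$.

Apply Theorem 3 and the transformation of Section 5.1. The instance has at most $2^{K+1+M^c}\le n$ jobs, all its numbers are at most $n$, and it has headroom $1/K\ge\sigma(n)$. Add isolated jobs with processing time 1 and requirement 0 until there are exactly $n$ jobs. With $T_0:=2CLU$, Lemmas 7 and 8 give two cases.

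- If the formula is satisfiable, makespan $T_0$ can be achieved with capacity $(K-1)m$.
- Otherwise, the minimal makespan with capacity $Km$ exceeds $KT_0/(32C^2)\ge\gamma\mu(n)T_0$.

An algorithm for (i) distinguishes the cases by comparing its makespan with $\gamma\mu(n)T_0$. An algorithm for (ii) does so by comparing $B$ with $T_0$. To an algorithm for (iii) we present the instance with capacity $(K-1)m$. Its schedule is feasible for capacity $Km$, since $(1+\sigma(n))(K-1)\le K$, and we proceed as for (i).

As $n$ is quasi-polynomial in $N$, each of these algorithms decides satisfiability in quasi-polynomial time. □

### 5.3 Additional remarks

The hard instances have a time horizon of at most $n^2$, so their time-indexed formulations have polynomial size. Theorem 1(ii) therefore applies to the linear programming and Lagrangian bounds of Möhring et al. (2003). It equally applies to any strengthening by valid inequalities, constraint propagation, or lift-and-project methods that runs in quasi-polynomial time.

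In the schedule of Lemma 7, the light jobs of each chain can be given their own block of $K-1$ adjacent resource units, and Lemma 8 does not require integral start times. Hence, unless $\mathrm{NP}\subseteq\mathrm{QP}$, the logarithmic guarantee of Augustine et al. (2009) for strip packing with precedence constraints is also best possible up to a constant factor. The padding jobs are not needed for this conclusion.

## 6 Conclusions

For a fixed number of resources, and unless $\mathrm{NP}\subseteq\mathrm{QP}$, the best performance guarantee for project scheduling is inversely proportional to the headroom until it levels off at $\log n$. Two elementary algorithms and two elementary lower bounds attain it up to a constant factor. This gives a worst-case counterpart to the empirical importance of the resource strength.

The result is asymptotic. Our constant $\gamma$ is very small, and the theorem makes no prediction for instances of benchmark size. We have not determined the dependence on the number of resources, and the upper bounds do not cover maximal time lags or time-varying requirements. We also leave open whether the tradeoff can be proved from $\mathrm P\ne\mathrm{NP}$ alone. For constant headroom, this would follow from a version of Theorem 2 whose construction time, for fixed $k$ and $Q$, is polynomial in the number of addresses.
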